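# AN ELEMENTARY PROOF OF DUALITY FOR POLYHEDRAL RISK MEASURES WITH COMPLETE RECOURSE AND DUAL FEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichhorn and Römisch showed that a multiperiod polyhedral risk functional on $L_p$, $1\le p<\infty$, is finite, convex, and continuous and has a dual representation, provided that complete recourse and dual feasibility hold. We give a short proof under the same assumptions. It needs neither conjugate functions, nor the theorems of Baire and Hahn–Banach, nor the description of the dual of $L_p$. Continuity is read off from $2T$ deterministic triangular systems, where $T$ is the number of stages, and an optimal multiplier is obtained from the parallelogram law. The same argument gives Lipschitz continuity in the $L_1$-norm, attainment of the dual supremum by a bounded multiplier, and the case $p=\infty$.

**Key words.** stochastic programming, polyhedral risk measure, dual representation, complete recourse, steepest descent

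**AMS subject classifications.** 90C15, 90C46, 91G70

## 1. Introduction

A risk measure is convenient for stochastic programming if it is itself the optimal value of a linear stochastic program, since its auxiliary variables can then be merged with the decisions of the model. Eichhorn and Römisch [4] built the class of *polyhedral risk measures* on this observation. Their central result [4, Theorem 3.9] says that, under complete recourse and dual feasibility, such a functional is finite, convex, and continuous and equals the value of an explicit dual program. Their coherence criteria rest on this theorem. Stability of the resulting models is studied in [5], and dual representations for a larger class of functionals are given in [6].

For finitely many scenarios the theorem is a case of linear programming duality (cf. [7]). For general probability spaces, the proof in [4] uses conjugate duality in Banach spaces [11]. It computes the conjugate of a perturbation function and then invokes two general theorems. Continuity comes from [2, Proposition 2.152], a result of open mapping type that depends on Baire's theorem. The absence of a duality gap comes from [2, Theorem 2.151], which depends on the Hahn–Banach theorem. The identity $L_p^*=L_{p'}$ makes the multipliers random variables. The far more general theory of Pennanen and Perkkiö [10] also passes from continuity of a value function to dual solutions by functional analysis. Continuity of finite convex *monotone* functionals is automatic [14], but the theorem of [4] does not assume monotonicity.

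In the present paper, both general theorems are replaced by direct arguments. First, the dynamic constraints are triangular, so a unit change of one right-hand side can be absorbed by a fixed deterministic correction of the current and later decisions. Superposing these corrections shows that the functional is Lipschitz continuous in the $L_1$-norm. Second, we minimize its directional derivative plus half the squared $L_2$-norm. Every minimizing sequence is a Cauchy sequence, and the limit is a bounded optimal multiplier, whatever the value of $p$. Apart from basic properties of integrals and conditional expectations, we use only the completeness of $L_2$ and the Minkowski–Weyl description of polyhedra.

These devices have classical antecedents. Stagewise correction of decisions is familiar from stability analysis [8, 5]. Our estimate (3.5) is an exact penalty inequality, and Burke [3] surveys how such inequalities lead to multiplier rules. That a continuous upper bound on the value function suffices for dual attainment is also pointed out in [10]. Adding half a squared norm to produce a subgradient is Moreau's proximal construction [9], and the link between minimum-norm multipliers and steepest descent is studied in [1]. Finding a density in $L_2$ and then bounding it by tests with indicator functions follows von Neumann's proof of the Radon–Nikodym theorem (see [13, Theorem 6.10]). Our contribution is the short proof obtained by combining these ideas. We claim no priority for its by-products.

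Section 2 constructs the multiplier, and section 3 proves the theorem. Section 4 deduces the one-period version [4, Theorem 2.4].

## 2. Convex functionals of adapted processes

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with a filtration $\{\emptyset,\Omega\}=\mathcal F_1\subseteq\dots\subseteq\mathcal F_T\subseteq\mathcal F$. For $p\in[1,\infty]$ let $Z_p:=\times_{t=1}^T L_p(\Omega,\mathcal F_t,\mathbb P)$ and $\frac1p+\frac1{p'}=1$. We write

$$
(\lambda,z):=\sum_{t=1}^T\mathbb E[\lambda_tz_t],\qquad \|z\|_1:=\sum_{t=1}^T\mathbb E|z_t|,\qquad \|z\|_2^2:=(z,z),
$$

and $r^\pm:=\max\{\pm r,0\}$ for real $r$.

**LEMMA 2.1.** *Let $p\in[1,\infty]$, and let $\rho:Z_p\to\mathbb R$ be convex and Lipschitz continuous with constant $K$ with respect to $\|\cdot\|_1$. Then for every $z\in Z_p$ there is $\lambda\in Z_\infty$ with $|\lambda_t|\le K$ a.s. $(t=1,\dots,T)$ such that*

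$$
\rho(z+h)\ge\rho(z)-(\lambda,h)\qquad\forall\,h\in Z_p. \tag{2.1}
$$

*Proof.* By convexity, the quotients $(\rho(z+sh)-\rho(z))/s$ decrease to a limit $d(h)$ as $s\downarrow0$, and

$$
-K\|h\|_1\le d(h)\le\rho(z+h)-\rho(z)\le K\|h\|_1. \tag{2.2}
$$

The function $d$ is convex and positively homogeneous, hence subadditive. Put

$$
J(h):=d(h)+\tfrac12\|h\|_2^2\qquad(h\in Z_\infty).
$$

Its infimum $m$ is finite, because $r^2/2-K|r|\ge-K^2/2$ for real $r$. Choose $h^n\in Z_\infty$ with $J(h^n)\to m$. The parallelogram law gives

$$
m\le J\Big(\frac{h^n+h^k}2\Big)\le\frac{J(h^n)+J(h^k)}2-\frac18\|h^n-h^k\|_2^2,
$$

so $(h^n)$ converges in $Z_2$ to some $\lambda$. For $h\in Z_\infty$ and $\varepsilon>0$ we have

$$
m\le J(h^n+\varepsilon h)\le J(h^n)+\varepsilon\big(d(h)+(h^n,h)\big)+\tfrac{\varepsilon^2}2\|h\|_2^2 .
$$

Let $n\to\infty$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This yields $d(h)+(\lambda,h)\ge0$, which by (2.2) proves (2.1) for bounded $h$.

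The choice $h_t=-\operatorname{sign}(\lambda_t)\mathbf 1_{\{|\lambda_t|>K\}}$ gives

$$
0\le K\|h\|_1+(\lambda,h)=-\sum_{t=1}^T\mathbb E\big[(|\lambda_t|-K)^+\big],
$$

that is, $|\lambda_t|\le K$ a.s. Both sides of (2.1) are therefore $\|\cdot\|_1$-continuous in $h$, and (2.1) extends to $Z_p$ by truncation. ∎

## 3. Multiperiod polyhedral risk measures

For a nonempty set $Y\subseteq\mathbb R^k$ let $Y^*$ be its polar cone. Thus $g\in-Y^*$ means that $\langle g,y\rangle\ge0$ for all $y\in Y$. We use the Minkowski–Weyl theorem in the following form: a polyhedral cone is generated by finitely many vectors, and a nonempty polyhedron is the sum of a bounded polyhedron and a polyhedral cone [12, Theorem 3.52 and Corollary 3.53].

**DEFINITION 3.1** (cf. [4, Definition 3.7]). *Let $Y_1\subseteq\mathbb R^{k_1}$ be a polyhedron and let $Y_t\subseteq\mathbb R^{k_t}$, $t=2,\dots,T$, be polyhedral cones. Let $c_t\in\mathbb R^{k_t}$ and $w_{t,\tau}\in\mathbb R^{k_{t-\tau}}$ for $t=1,\dots,T$ and $\tau=0,\dots,t-1$. Denote by $\mathcal Y$ the set of all $y\in\times_{t=1}^TL_p(\Omega,\mathcal F_t,\mathbb P;\mathbb R^{k_t})$ with $y_t\in Y_t$ a.s. for every $t$, and put*

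$$
f(y):=\sum_{t=1}^T\mathbb E\langle c_t,y_t\rangle,\qquad (Wy)_t:=\sum_{\tau=0}^{t-1}\langle w_{t,\tau},y_{t-\tau}\rangle .
$$

*The* polyhedral functional *with these data is*

$$
\rho(z):=\inf\{f(y):y\in\mathcal Y,\ Wy=z\text{ a.s.}\}\qquad(z\in Z_p). \tag{3.1}
$$

Neither monotonicity nor translation invariance is assumed. To state the dual representation, we set

$$
g_t(\lambda):=c_t+\sum_{\nu=t}^T\mathbb E[\lambda_\nu|\mathcal F_t]\,w_{\nu,\nu-t}\qquad(\lambda\in Z_{p'},\ t=1,\dots,T).
$$

The vector $g_1(\lambda)$ is deterministic. The following statement contains [4, Theorem 3.9].

**THEOREM 3.2.** *Let $p\in[1,\infty]$ and let $\rho$ be given by* (3.1). *Suppose that the data satisfy*

(i) *complete recourse: $\langle w_{t,0},Y_t\rangle=\mathbb R$ for $t=1,\dots,T$;*

(ii) *dual feasibility: there is $u\in\mathbb R^T$ with $g_t(u)\in-Y_t^*$ for $t=1,\dots,T$.*

*Then $\rho$ is finite, convex, and Lipschitz continuous with respect to $\|\cdot\|_1$, hence continuous on $Z_p$. For every $z\in Z_p$,*

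$$
\rho(z)=\max\left\{\inf_{y_1\in Y_1}\langle g_1(\lambda),y_1\rangle-(\lambda,z)\ \middle|\ \begin{array}{l}\lambda\in Z_{p'},\\ g_t(\lambda)\in-Y_t^*\ \text{a.s. }(t=2,\dots,T)\end{array}\right\}, \tag{3.2}
$$

*and the maximum is attained at a bounded $\lambda$. If $Y_1$ is a cone as well, then $\rho$ is positively homogeneous and*

$$
\rho(z)=\max\big\{-(\lambda,z)\ \big|\ \lambda\in Z_{p'},\ g_t(\lambda)\in-Y_t^*\ \text{a.s. }(t=1,\dots,T)\big\}. \tag{3.3}
$$

*Proof.* Collecting the terms that contain $y_t$ and conditioning on $\mathcal F_t$, we obtain

$$
f(y)+(\lambda,Wy)=\sum_{t=1}^T\mathbb E\langle g_t(\lambda),y_t\rangle\qquad(y\in\mathcal Y,\ \lambda\in Z_{p'}). \tag{3.4}
$$

If $\lambda$ is feasible in (3.2), the summands with $t\ge2$ are nonnegative. Taking the infimum over $y\in\mathcal Y$ with $Wy=z$ shows that the dual objective at $\lambda$ is at most $\rho(z)$. In particular, $\rho(z)\ge-(u,z)>-\infty$ by (ii). Since $\mathcal Y$ is convex and $f$ and $W$ are linear, $\rho$ is convex.

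*Finiteness and continuity.* Write $Y_1=P+C_1$ with $P$ bounded and $C_1$ a polyhedral cone, and put $C_t:=Y_t$ for $t\ge2$. Then $Y_t+C_t\subseteq Y_t$ and $\langle w_{t,0},C_t\rangle=\mathbb R$ for all $t$. For $t=1$ the latter holds because, by (i), the cone $\langle w_{1,0},C_1\rangle$ is unbounded in both directions.

Let $e_t$ be the $t$th unit vector of $\mathbb R^T$. For each $t$ and each sign choose a deterministic vector $v^{t,\pm}\in C_1\times\dots\times C_T$ with

$$
Wv^{t,\pm}=\pm e_t,\qquad v^{t,\pm}_s=0\quad(s<t).
$$

Such vectors exist by forward substitution: the $s$th equation prescribes $\langle w_{s,0},v_s^{t,\pm}\rangle$ in terms of the earlier components, and every real value is available in $C_s$. Let $K:=\max_{t,\pm}|f(v^{t,\pm})|$. For $y\in\mathcal Y$ and $h\in Z_p$ set

$$
\tilde y:=y+\sum_{t=1}^T\big(h_t^+v^{t,+}+h_t^-v^{t,-}\big).
$$

The correction at stage $s$ lies in $C_s$ and involves only $h_1,\dots,h_s$, so $\tilde y\in\mathcal Y$. Moreover, $W\tilde y=Wy+h$ and $f(\tilde y)\le f(y)+K\|h\|_1$. Therefore

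$$
\rho(Wy+h)\le f(y)+K\|h\|_1\qquad(y\in\mathcal Y,\ h\in Z_p). \tag{3.5}
$$

As $\mathcal Y\ne\emptyset$, it follows that $\rho<\infty$ everywhere. Taking the infimum over $y$ with $Wy=z$ gives $\rho(z+h)\le\rho(z)+K\|h\|_1$ for all $z$ and $h$, which is the Lipschitz property.

*Dual attainment.* Fix $z$ and take $\lambda$ from Lemma 2.1. Every $y\in\mathcal Y$ satisfies $f(y)\ge\rho(Wy)\ge\rho(z)-(\lambda,Wy-z)$. By (3.4),

$$
\sum_{t=1}^T\mathbb E\langle g_t(\lambda),y_t\rangle\ge\rho(z)+(\lambda,z)\qquad\forall\,y\in\mathcal Y. \tag{3.6}
$$

The choices $y=(y_1,0,\dots,0)$ show that the dual objective at $\lambda$ is at least $\rho(z)$.

To see that $\lambda$ is feasible, fix $y_1\in Y_1$, a stage $t\ge2$, and a generator $a$ of $Y_t$. Put $y_t:=n\mathbf 1_{\{\langle g_t(\lambda),a\rangle<0\}}a$ and let the other components vanish. The left-hand side of (3.6) becomes

$$
\langle g_1(\lambda),y_1\rangle-n\,\mathbb E\big[\langle g_t(\lambda),a\rangle^-\big].
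$$

This stays bounded below as $n\to\infty$, so $\langle g_t(\lambda),a\rangle\ge0$ a.s. There are finitely many generators, hence $g_t(\lambda)\in-Y_t^*$ a.s. This proves (3.2).

If $Y_1$ is a cone, the infimum in (3.2) is $0$ for $g_1(\lambda)\in-Y_1^*$ and $-\infty$ otherwise. This gives (3.3), and with it positive homogeneity. ∎

*Remark* 3.3. The number $K$ is a Lipschitz constant for $\rho$ and a bound for the multiplier constructed above. It is computed from $c_t$, $w_{t,\tau}$, and $Y_t$ alone, so it does not depend on $z$, $p$, the probability space, or the filtration.

*Example* 3.4. Let $\beta_2,\dots,\beta_T>0$ have sum $\beta\ge1$, and consider the functional

$$
\rho(z)=\inf_{r\in\mathbb R}\Big\{r+\sum_{t=2}^T\beta_t\,\mathbb E\big[(z_t+r)^-\big]\Big\}
$$

of [4, Example 3.12]. Its data are $Y_1=\mathbb R^2$, $c_1=(1,0)$, $(Wy)_1=y_1^{(2)}$ and, for $t\ge2$,

$$
Y_t=\mathbb R_+^2,\qquad c_t=(0,\beta_t),\qquad (Wy)_t=y_t^{(1)}-y_t^{(2)}-y_1^{(1)}.
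$$

Condition (i) is clear, and (ii) holds with $u_1=0$ and $u_t=\beta_t/\beta$. Each correction needs only one nonzero component, namely $v_1^{1,\pm}=(0,\pm1)$ and, for $t\ge2$, $v_t^{t,+}=(1,0)$ and $v_t^{t,-}=(0,1)$. Thus $K=\max_t\beta_t$. For $T=2$ and $\beta_2=1/\alpha$ this is the familiar bound $1/\alpha$ on the dual densities of the Conditional-Value-at-Risk at level $\alpha$.

## 4. One-period risk

Let $Y_1\subseteq\mathbb R^{k_1}$ be a nonempty polyhedron, $Y_2\subseteq\mathbb R^{k_2}$ a polyhedral cone, and $c_t,w_t\in\mathbb R^{k_t}$ for $t=1,2$. The one-period functionals of [4] are

$$
\rho(z)=\inf\left\{\langle c_1,y_1\rangle+\mathbb E\langle c_2,y_2\rangle\ \middle|\ \begin{array}{l}y_1\in Y_1,\ y_2\in L_p(\Omega,\mathcal F,\mathbb P;\mathbb R^{k_2}),\\ y_2\in Y_2,\ \langle w_1,y_1\rangle+\langle w_2,y_2\rangle=z\ \text{a.s.}\end{array}\right\} \tag{4.1}
$$

for $z\in L_p(\Omega,\mathcal F,\mathbb P)$. Put $D_t:=\{u\in\mathbb R:c_t+uw_t\in-Y_t^*\}$.

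**COROLLARY 4.1.** *Let $p\in[1,\infty]$, $\langle w_2,Y_2\rangle=\mathbb R$, and $D_1\cap D_2\ne\emptyset$. Then the functional* (4.1) *is finite, convex, and continuous, and*

$$
\rho(z)=\max\Big\{\inf_{y_1\in Y_1}\langle c_1+\mathbb E[\lambda]w_1,y_1\rangle-\mathbb E[\lambda z]\ \Big|\ \lambda\in L_{p'}(\Omega,\mathcal F,\mathbb P),\ \lambda\in D_2\text{ a.s.}\Big\}. \tag{4.2}
$$

*If $Y_1$ is a cone, then $\rho$ is positively homogeneous and the inner infimum may be replaced by the constraint $\mathbb E[\lambda]\in D_1$. In every case, $D_2$ is a compact interval $[u_1,u_2]$ and*

$$
\rho(z)=\inf_{y_1\in Y_1}\Big\{\langle c_1,y_1\rangle+\mathbb E\Big[\max_{\ell=1,2}u_\ell\big(\langle w_1,y_1\rangle-z\big)\Big]\Big\}. \tag{4.3}
$$

*Proof.* Take $T=2$ and $\mathcal F_2=\mathcal F$ in Definition 3.1, with first stage set $Y_1\times\mathbb R$, first stage cost $(c_1,0)$, and $w_{1,0}=(0,1)$, $w_{2,1}=(w_1,0)$, $w_{2,0}=w_2$. The resulting functional has the value $\rho(z)$ at $(0,z)$. Condition (i) holds, and (ii) holds with $(0,u)$ for any $u\in D_1\cap D_2$. The added free variable forces $\lambda_1=0$ in (3.2) and (3.3). Hence Theorem 3.2 gives everything except the last sentence of the corollary.

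Let $q(r):=\inf\{\langle c_2,a\rangle:a\in Y_2,\ \langle w_2,a\rangle=r\}$, which is less than $+\infty$ by complete recourse. By definition, $u\in D_2$ if and only if $q(r)\ge-ur$ for all $r\in\mathbb R$. Since $D_2\ne\emptyset$, the function $q$ is finite with $q(0)=0$, and scaling gives $q(r)=r^+q(1)+r^-q(-1)$. Hence $D_2=[-q(1),q(-1)]$ and $q(r)=\max_{\ell}(-u_\ell r)$.

Now fix $y_1\in Y_1$ and let $r:=z-\langle w_1,y_1\rangle$. Every feasible $y_2$ has expected cost at least $\mathbb E[q(r)]$. If $a_\pm$ are $\varepsilon$-optimal for $q(\pm1)$, then $y_2=r^+a_++r^-a_-$ is feasible and has expected cost at most $\mathbb E[q(r)]+\varepsilon\mathbb E|r|$. Letting $\varepsilon\downarrow0$ proves (4.3). ∎

## 5. Conclusions

Under complete recourse and dual feasibility, the duality theorem for polyhedral risk measures follows from forward substitution and the parallelogram law. Forward substitution gives an explicit nonanticipative correction for every change of the right-hand side, which takes the place of an open mapping theorem. The parallelogram law produces the multiplier directly as an adapted process, which takes the place of separation and of the representation of linear functionals. Since the cost of a correction is controlled by the $L_1$-norm, one argument serves for all $p\in[1,\infty]$.
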